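# Identifying Low-Dimensional Neural Dynamics Takes D/r Hard Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional state-space models (iSSMs) are identifiable up to permutation, scaling, and shift if the transition map has an invertible Jacobian somewhere and the interventions separate every pair of latents. For $D$ latents, this takes only $\lceil\log_2D\rceil$ stimulation channels. We determine how far that guarantee extends. Let $r$ be the dimension of the affine hull of the range of the transition map. We prove that (i) an explicit counting condition on the intervention targets is necessary and sufficient for generic identifiability at every $r\ge1$; and (ii) with one channel pulsed at a time, the least number of channels is exactly $\max\{\lceil\log_2D\rceil,\lceil(D-1)/r\rceil\}$ at fixed amplitudes and $\max\{\lceil\log_2D\rceil,\lceil D/(r+1)\rceil\}$ at varied amplitudes. The obstruction persists at full rank. We give a family of smooth networks with everywhere invertible Jacobians for which $\log_2D$ stimulation patterns identify the model but require $\exp(\Omega(D/\log D))$ samples. For this family, polynomially many samples suffice if and only if $\Omega(D/\log D)$ patterns are available.

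## 1 Introduction

A stimulation experiment can deliver only a limited number of distinct patterns, each a limited number of times. An identifiability theorem is most useful when it says how large these two budgets must be.

In an iSSM (Nejatbakhsh & Wang, 2025), a pulse clamps some latent variables and cuts their dependence on the past. Tolle et al. (2026) showed that such pulses identify nonlinear dynamics under smooth injective emissions. Their design requirement, the *unordered pairs condition*, asks that every two latents be told apart by some intervention. A binary code achieves this with $\lceil\log_2D\rceil$ channels.

Their proof also requires the transition map $g$ to have an invertible Jacobian at one point. This assumption deserves scrutiny in neuroscience, where connectivity is often modelled as low rank (Mastrogiuseppe & Ostojic, 2018) and responses concentrate in few dimensions (Wagenmaker et al., 2024). A clamp is visible only through the recurrent drive $g(x)$ that it overrides. If the drive varies in $r$ directions, one pattern reveals the action of its mask on those $r$ directions alone.

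In this work, we remove the rank assumption and find the exact cost of doing so. We characterize the identifying designs, prove a lower bound of order $D/r$ on their size, and construct designs that meet it exactly. We then show that restoring full rank does not remove the cost. When the spectrum of the drive decays, a small design must be paid for with samples, and the payment can be nearly exponential in $D$.

## 2 Related Work

**Logarithmic designs.** Separating systems give logarithmic experiment counts for observed causal variables (Eberhardt et al., 2005; Hyttinen et al., 2013). Lippe et al. (2022) carried this idea to latent time series with known targets. For static models with unknown targets, Lee et al. (2026) obtain finite-sample guarantees from $O(\log D)$ environments under linear mixing and eigenvalue bounds. A recent preprint (arXiv:2612.07642) obtains the exact count $\lceil\log_2(D+1)\rceil$ for a nonlinear model with paired data. Squires et al. (2023) prove a linear lower bound when each intervention has one target. Our lower bounds allow arbitrary target sets.

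**Identification under weak excitation.** Mussabayeva et al. (2026) show that interventions can expose directions that baseline responses miss. They give sufficient conditions for linear dynamics, a known emission, and single-source changes. Tsiamis & Pappas (2021) prove exponential sample lower bounds for under-excited linear systems. In our example, isotropic noise excites every direction, and the difficulty depends on the number of patterns.

The closest result is Corollary 4 of Tolle et al. (2026), whose assumptions force $r=D$. We know of no earlier characterization, optimal count, or trade-off between patterns and samples for iSSMs. Our proofs use the likelihood-ratio argument of Khemakhem et al. (2020), Rado's (1942) transversal theorem, and standard testing inequalities (Tsybakov, 2009).

## 3 Methods

### 3.1 Interventional State Space Models and Protocols

We use the model of Tolle et al. (2026), with $D\ge2$ latents and $k$ input channels:

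$$y_t\sim K(\cdot\mid f(x_t)),\qquad x_{t+1}=a_{u_t}(x_t)+\varepsilon_t,\qquad a_u(x)=m(u)\odot g(x)+Bu. \tag{1}$$

The mask is $m_j(u)=\mathbb I\{(Bu)_j=0\}$, and the $\varepsilon_t$ are independent $\mathcal N(0,Q)$ with $Q\succ0$. We assume that $f$ is continuous and injective, that $g$ is continuous, and that $x_1$ has a positive density. The observation kernel $K$ is fixed and boundedly complete (App. A.1).

A *protocol* is a set $U\subseteq\mathbb R^k$ of inputs containing $0$. Two models with $D$ latents are *equivalent on $U$* if they give the same observation law for every finite input sequence in $U$. A model is *identifiable from $U$* if every equivalent model satisfies $f=\hat f\circ\psi$, where $\psi$ permutes, scales, and shifts coordinates.

Two protocols pulse one channel at a time:

- **Fixed amplitudes:** $U=\{0,e_1,\dots,e_k\}$.
- **Graded amplitudes:** $U$ consists of $0$ and at least two nonzero multiples of each $e_i$.

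By one-hot coding, the first also covers any $k$ stimulation patterns under an unrestricted input map (Tolle et al., 2026, Remark 1).

The *signature* $\gamma_j\in\{0,1\}^k$ of latent $j$ has entries $\gamma_{ji}=\mathbb I\{B_{ji}\ne0\}$. The list of signatures is the *design*. For these two protocols, the unordered pairs condition says that the signatures are distinct.

**Definition 1 (Drive dimension).** Write the affine hull of $g(\mathbb R^D)$ as $s+V\mathbb R^r$, where $V\in\mathbb R^{D\times r}$ has rank $r$. We call $r$ the *drive dimension*, and assume $r\ge1$.

Given a design and $r$, a property holds *generically* if it holds for Lebesgue-almost every choice of $s$, $V$, and the nonzero entries of $B$. It must then hold for every $g$ with that hull, and for every $f$, $Q$, and initial law.

### 3.2 Theoretical Results

The argument has three steps: (1) reduce identifiability to a question about affine functions; (2) answer that question for every design; and (3) optimize over designs. All proofs are in App. A.

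**Definition 2 (Spurious latent).** A nonconstant affine function $\ell(x)=w^\top x+c$ is *admissible* if there is $\beta\in\mathbb R^k$ such that, for all $u\in U$ and all $x$,

$$\ell(a_u(x))=\begin{cases}\ell(g(x))&\text{if }\beta^\top u=0,\\ \beta^\top u&\text{otherwise.}\end{cases}$$

It is a *spurious latent* if, in addition, $w$ has at least two nonzero entries.

Each true latent is admissible, with $\beta$ equal to its row of $B$. A spurious latent is a mixture that responds to the protocol as a single latent would.

**Proposition 1 (Exact criterion).** *A model is identifiable from a protocol if and only if it has no spurious latent.*

To treat both protocols together, put $\rho=r$ and $\mathcal I=\{1,\dots,D\}$ for fixed amplitudes. For graded amplitudes, put $\rho=r+1$, $\mathcal I=\{0,1,\dots,D\}$, and $\gamma_0=0$. The extra index accounts for the shift $c$.

**Definition 3 (Spread condition).** A design satisfies the *spread condition* if $\gamma_1,\dots,\gamma_D$ are distinct and, for every $\pi\in\{0,1\}^k$ and every $J\subseteq\{j\in\mathcal I:\gamma_j\ne\pi\}$,

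$$|J|\le\rho\,\dim\operatorname{span}\{\gamma_j-\pi:j\in J\}+\#\{i:\pi_i=0\text{ and }\gamma_{ji}=1\text{ for some }j\in J\}. \tag{2}$$

The condition limits how many signatures can lie in a low-dimensional affine subspace. When $r=D$, inequality (2) is automatic and only the unordered pairs condition remains.

**Theorem 2 (Identifying designs).** *Under fixed or graded amplitudes, the model is generically identifiable if the design satisfies the spread condition. Otherwise it is generically not identifiable.*

**Theorem 3 (Exact number of channels).** *Let $1\le r\le D$. The least $k$ for which some design gives generic identifiability is*

$$k_{\rm fixed}=\max\Big\{\lceil\log_2D\rceil,\Big\lceil\frac{D-1}{r}\Big\rceil\Big\},\qquad k_{\rm graded}=\max\Big\{\lceil\log_2D\rceil,\Big\lceil\frac{D}{r+1}\Big\rceil\Big\}.$$

*With fewer than $k_{\rm fixed}$ fixed-amplitude channels, no model of drive dimension $r$ is identifiable, generic or not.*

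Thus $O(\log D)$ channels suffice exactly when $r=\Omega(D/\log D)$. The ambiguity below the threshold affects predictions, as the next result shows.

**Proposition 4 (Simultaneous pulses).** *Suppose the signatures are distinct and no coordinate of $g$ is constant. Then the model is identifiable from $U=\mathbb R^k$. Consequently, any model that matches all single-channel data, but is not related to the truth by permutation, scaling, and shift, mispredicts some untested stimulation.*

### 3.3 Latent Accuracy and Finite-Sample Bounds

Fix $g$ and $B$. For an orthogonal matrix $R$, let $\mathcal M_R$ have emission $x\mapsto Rx$, transition $x\mapsto g(Rx)$, input matrix $B$, and $Q=I$. Trials start from $\mathcal N(0,I)$, and there is no observation noise. All members of this family have the same drive range and the same targets.

An experiment records $n$ transitions in total. Its inputs and trial lengths may be chosen adaptively. It *uses $k$ patterns* if $B$ has at most $k$ columns and its protocol produces at most $k$ masks other than the all-ones mask. Amplitudes are unrestricted, and channels may be combined.

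An estimator returns $D$ functions $\phi_l$ of the observation, each with finite positive variance. They may be nonlinear. We score them by

$$\operatorname{acc}=\frac1D\sum_{j=1}^D\max_l\big|\operatorname{corr}(\phi_l(Rx),x_j)\big|,\qquad x\sim\mathcal N(0,I).$$

**Theorem 5 (Sample lower bound).** *Suppose every value of $g$ lies within distance $\delta$ of a $p$-dimensional linear subspace, and $d_*:=(k+1)p+k<D$. For every experiment that uses $k$ patterns and every estimator, some $R$ satisfies*

$$\mathbb E_R\operatorname{acc}\le\sqrt{\frac{d_*}{D}}+\sqrt{\frac{2\log(2D)}{D-d_*}}+\delta\sqrt n .$$

Take $\delta=0$ and $p=r+1$. With $o(D/r)$ patterns, worst-case accuracy then tends to zero regardless of $n$. The order $D/r$ therefore survives simultaneous pulses, a known $B$, and known isotropic noise.

**Theorem 6 (Sample upper bound).** *Suppose $\|g(x)\|\le\sqrt D$ for all $x$. Let $\Gamma=\mathbb E[g(z)z^\top]$ for $z\sim\mathcal N(0,I)$, and suppose $\|\Gamma\|_{\rm op}\le1$. Partition the latents into $h$ blocks of size $\nu$, a power of two. Suppose that the $\nu$ rows of $\Gamma$ in each block have smallest singular value at least $\sigma>0$.*

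*Then there is a fixed-amplitude experiment with $k=h+\log_2\nu$ channels, and an estimator that does not know $g$, such that for all $R$ and every positive multiple $n$ of $k+1$,*

$$\mathbb E_R\operatorname{acc}\ge1-\frac{768\,k^4D}{n\sigma^4}.$$

Both theorems are proved in App. B.

## 4 Results

We apply the theory to three systems. The first two have singular Jacobians, and the third has an invertible Jacobian everywhere.

### 4.1 Mispredicting a Joint Pulse

Let $D=4$ and $g(x)=\theta(x)(1,1,1,1)^\top$ for a nonconstant scalar function $\theta$. Let $B$ have columns $(1,1,0,0)^\top$ and $(1,0,1,0)^\top$. The unordered pairs condition holds.

Pulses of amplitude $\alpha$ produce the means $(\alpha,\alpha,\theta,\theta)$ and $(\alpha,\theta,\alpha,\theta)$. In both cases $\ell=x_2+x_3-x_4$ equals $\alpha$, so $\ell$ is a spurious latent. The model with latents $(x_1,x_2,x_3,\ell)$ matches every single-channel experiment. It predicts that the joint pulse $u=(1,1)$ erases all dependence on the past. In the true system, $x_4$ still carries $\theta(x)$.

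### 4.2 Identifying Tuned Populations

Let $\theta:\mathbb R^D\to\mathbb R$ be continuous and onto, let $\theta_j=2\pi j/D$, and let $D\ge3$. Cosine tuning, $g_j(x)=\cos(\theta(x)-\theta_j)$, has $r=2$. It needs at least $(D-1)/2$ fixed-amplitude channels.

The sharper tuning $g_j(x)=\exp\cos(\theta(x)-\theta_j)$ has $r=D$. Indeed, all Fourier coefficients of $\exp\cos$ are positive, so $w^\top g$ is constant only if the discrete Fourier transform of $w$ vanishes. When $r=D$, admissibility forces $m(u)\odot w\in\{0,w\}$ for every $u$. Distinct signatures then exclude spurious latents, so $\lceil\log_2D\rceil$ channels suffice.

Both drives trace a curve. The cost of identification depends on the embedding dimension of that curve, in the sense of Jazayeri & Ostojic (2021), and not on its intrinsic dimension.

### 4.3 Learning a Smooth Ring Network

Let $D\ge256$ be a power of two, and let $g(x)=W\tanh(x)$. Here $W$ is the symmetric circulant matrix with eigenvalue $\lambda(|\omega|)$ at each integer frequency $\omega\in(-D/2,D/2]$, where $1=\lambda(0)\ge\lambda(1)\ge\dots>0$.

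Every $\mathcal M_R$ has an invertible linear emission and an everywhere invertible transition Jacobian. By Corollary 4 of Tolle et al. (2026), it is identifiable from $\log_2D$ channels.

Let $n^*(k)$ be the least $n$ for which some $B$, some experiment using $k$ patterns, and some estimator achieve $\mathbb E_R\operatorname{acc}\ge3/4$ for every $R$.

**Corollary 7 (Patterns versus samples).** *For an absolute constant $C_0$,*

$$n^*(k)\ge\frac{1}{16D\,\lambda(\lfloor D/(64k)\rfloor)^2}\quad(1\le k\le D/64),$$

$$n^*(k)\le\frac{C_0\,k^6D}{\lambda(\lfloor2D/k\rfloor)^4}\quad(2\log_2D\le k\le D).$$

*In particular, let $\lambda(\omega)=2^{-\omega}$. Then $n^*(\log_2D)\ge\exp(\Omega(D/\log D))$, and $n^*(k)$ is polynomially bounded in $D$ if and only if $k=\Omega(D/\log D)$.*

The proof is in App. B.3. In both bounds, the sample size is governed by the spectrum at an index of order $D/k$.

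## 5 Discussion

**Implications for neuroscience.** The unordered pairs condition is an incomplete guide when the drive is low dimensional. For $D=1024$ and $r=8$, it can be met with 10 channels. Generic identification needs 128 at fixed amplitudes and 114 at graded amplitudes.

Tolle et al. (2026) found empirically that varied amplitudes improve recovery. Theorem 3 gives a population-level benefit: a second amplitude is worth about one extra drive dimension, and further amplitudes add nothing. This benefit relies on a generic offset $s$, which the example of Sec. 4.1 lacks.

**Limitations.** The exact counts concern single-channel pulses, and their attainability is generic. For simultaneous pulses under a linear input map, we prove the order-$D/r$ lower bound but no exact count. A leak term of order one in $g$ makes the drive full dimensional, and our lower bounds then do not apply. They concern time steps over which most directions relax. Theorem 6 assumes a known design and an orthogonal emission, and we do not claim that its estimator is computationally efficient. The constants in the exponents of Corollary 7 do not match.

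## A Identifiability Proofs

### A.1 Setup

We use two known results.

**Denoising** (Nejatbakhsh & Wang, 2025; Tolle et al., 2026, Proposition 1). The kernel $K$ is *boundedly complete* if $\int K(\cdot\mid z)\,d\mu(z)=0$ implies $\mu=0$ for finite signed measures $\mu$. For such a kernel, with observations conditionally independent over time, the law of $(y_t)_{t\le T}$ determines the law of $(f(x_t))_{t\le T}$.

**Rado's theorem** (Rado, 1942). Finitely many subspaces $L_j$ of a finite-dimensional vector space admit linearly independent representatives $z_j\in L_j$ if and only if $\dim\sum_{j\in J}L_j\ge|J|$ for every index set $J$.

**Notation.** Let $b_i$ be column $i$ of $B$, let $v_j\in\mathbb R^r$ be row $j$ of $V$, and let $P_i=\operatorname{diag}(\gamma_{1i},\dots,\gamma_{Di})$. For $\alpha\neq0$, we have $a_{\alpha e_i}(x)=(I-P_i)g(x)+\alpha b_i$.

### A.2 Step 1: Reduction to Spurious Latents

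*Proof of Proposition 1.*

**A spurious latent gives a rival model.** Let $\ell$ be spurious, with vector $\beta$, and choose $j$ with $w_j\neq0$. Let $\psi$ replace coordinate $j$ by $\ell$. This is an invertible affine map. Call its linear part $M$, and set

$$\hat f=f\circ\psi^{-1},\qquad\hat g=\psi\circ g\circ\psi^{-1},\qquad\hat Q=MQM^\top.$$

Obtain $\hat B$ by replacing row $j$ of $B$ with $\beta^\top$, and push the initial law forward by $\psi$. Admissibility gives $\hat a_u\circ\psi=\psi\circ a_u$ for $u\in U$, coordinate by coordinate. Hence $\psi(x_t)$ follows the hatted model and has the same noiseless signal.

Since $\hat f$ is injective, $\psi$ is the only map with $f=\hat f\circ\psi$. Row $j$ of $M$ has at least two nonzero entries, so the model is not identifiable.

For the converse, assume that there is no spurious latent.

**The means affinely span $\mathbb R^D$.** Otherwise a nonconstant affine function $\ell_0$ vanishes on every $a_u(x)$ with $u\in U$, including $g(x)=a_0(x)$. Then $x_j+\tau\ell_0$ is admissible for all $j$ and small $\tau$, with $\beta$ equal to row $j$ of $B$. Since $D\ge2$, we can choose $j$ so that $\ell_0$ depends on a coordinate other than $x_j$. A small $\tau\ne0$ then gives a spurious latent, a contradiction.

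**Equivalent models are affinely related.** Take an equivalent hatted model. By denoising, $(f(x_1),f(x_2))$ and $(\hat f(\hat x_1),\hat f(\hat x_2))$ have the same law for each first input $u\in U$.

A continuous injection on $\mathbb R^D$ has a $\sigma$-compact image and a Borel inverse. Since $x_1$ has a positive density, $\psi=\hat f^{-1}\circ f$ is defined almost everywhere, and it has a Borel inverse on its image. Conditioning on the first state gives, for each $u\in U$ and almost every $x$,

$$\psi_\#\,\mathcal N(a_u(x),Q)=\mathcal N(\hat a_u(\psi(x)),\hat Q). \tag{3}$$

By the spanning property and continuity of $a_u$, we can choose $D+1$ pairs $(u,x)$ satisfying (3) whose means $\mu_0,\dots,\mu_D$ are affinely independent. Let $\hat\mu_i$ be the corresponding means on the right. An injective bimeasurable map preserves likelihood ratios, so for almost every $z$,

$$(\mu_i-\mu_0)^\top Q^{-1}z=(\hat\mu_i-\hat\mu_0)^\top\hat Q^{-1}\psi(z)+\text{const}_i,\qquad i=1,\dots,D.$$

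Stack these equations as $Az=\hat A\psi(z)+\text{const}$, with $A$ invertible. If $\hat A$ were singular, $Az$ would lie in one hyperplane for almost every $z$, which is impossible. Thus $\psi$ agrees almost everywhere with an invertible affine map, which we also call $\psi$. By continuity, $f=\hat f\circ\psi$ everywhere.

**The affine map does not mix coordinates.** Taking means in (3) and using continuity gives $\psi\circ a_u=\hat a_u\circ\psi$. In particular, $\psi\circ g=\hat g\circ\psi$. Each coordinate $\psi_j$ is therefore admissible, with $\beta$ equal to row $j$ of $\hat B$. None is spurious, so the linear part of $\psi$ has one nonzero entry per row. Being invertible, it is a scaled permutation matrix. ∎

### A.3 Step 2: Characterization of Identifying Designs

*Proof of Theorem 2.*

**Admissibility as a linear system.** Both sides in Definition 2 are affine in $g(x)$, so we may replace $g(x)$ by an arbitrary point of $s+V\mathbb R^r$. Let $\pi_i=\mathbb I\{\beta_i\ne0\}$. Comparing coefficients, and comparing two amplitudes in the graded case, gives these equivalent conditions for channel $i$:

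| | $\pi_i=0$ | $\pi_i=1$ |
|---|---|---|
| Fixed | $V^\top P_iw=0$ and $(b_i-P_is)^\top w=0$ | $V^\top(I-P_i)w=0$ and $\beta_i=w^\top((I-P_i)s+b_i)+c\ne0$ |
| Graded | $V^\top P_iw=0$, $s^\top P_iw=0$, and $b_i^\top w=0$ | $V^\top(I-P_i)w=0$, $s^\top(I-P_i)w+c=0$, and $\beta_i=b_i^\top w\ne0$ |

For fixed amplitudes, put $\tilde v_j=v_j$ and $t_{ji}=\gamma_{ji}(B_{ji}-s_j)$. For graded amplitudes, put $\tilde v_j=(s_j,v_j)$ and $t_{ji}=B_{ji}$ for $j\ge1$, together with $\tilde v_0=(1,0)$, $t_{0i}=0$, and $w_0=c$. Define

$$z_j^\pi=\Big((\gamma_j-\pi)\otimes\tilde v_j,\ \big((1-\pi_i)t_{ji}\big)_{i\le k}\Big)\in(\mathbb R^k\otimes\mathbb R^\rho)\oplus\mathbb R^k .$$

Apart from the requirements $\beta_i\ne0$, the table says exactly that

$$\sum_{j\in\mathcal I}w_jz_j^\pi=0. \tag{4}$$

The vector $z_j^\pi$ lies in the subspace

$$L_j=\big((\gamma_j-\pi)\otimes\mathbb R^\rho\big)\oplus\operatorname{span}\{e_i:\pi_i=0,\ \gamma_{ji}=1\},$$

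which is zero when $\gamma_j=\pi$. For $j\ge1$, the vector $z_j^\pi$ is a linear function of $(s_j,v_j)$ and the free entries in row $j$ of $B$, and this function is onto $L_j$. Moreover, $\dim\sum_{j\in J}L_j$ equals the right side of (2).

**Sufficiency.** Assume the spread condition and fix $\pi$. Rado's theorem gives independent representatives of the $L_j$ with $\gamma_j\ne\pi$.

If the index $0$ is among them, its representative has the form $(\gamma_0-\pi)\otimes v$ with $v\ne0$. Apply an invertible map of $\mathbb R^\rho$ that sends $v$ to $(1,0)$. This preserves every $L_j$ and preserves independence.

The vectors $\{z_j^\pi:\gamma_j\ne\pi\}$ are therefore independent for some parameter value. One of their maximal minors is then a nonzero polynomial, so they are independent almost everywhere. There are finitely many $\pi$, so generically this holds for all of them.

Equation (4) now forces $w_j=0$ whenever $\gamma_j\ne\pi$. At most one latent has signature $\pi$, so no spurious latent exists.

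**Necessity.** Suppose first that $\gamma_j=\gamma_{j'}$ for two latents. For small $\tau\ne0$, the function $x_j+\tau x_{j'}$ is spurious, with $\beta=B_{j\cdot}+\tau B_{j'\cdot}$.

Suppose instead that (2) fails for $(\pi,J)$. Then, for every parameter value, (4) has a nonzero solution supported on $J$. Assume all $v_j\ne0$, which holds generically. Equation (4) includes

$$\sum_{j\ge1}w_j(\gamma_j-\pi)\otimes v_j=0,$$

so $w_1,\dots,w_D$ cannot have exactly one nonzero entry. They cannot all vanish either, since $z_0^\pi\ne0$ if $0\in J$. Thus at least two are nonzero.

It remains to handle the requirements $\beta_i\ne0$. For fixed amplitudes, $c$ does not enter (4), and all but finitely many values of $c$ work.

For graded amplitudes, (4) does not involve the columns $b_i$ with $\pi_i=1$. Fix all other parameters and a solution, and consider such a channel $i$.

- If $P_iw\ne0$, then $b_i^\top w\ne0$ for almost every $b_i$, as required.
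- If $P_iw=0$, then $\ell$ does not involve the targets of channel $i$. Definition 2 holds for this channel with $\beta_i=0$.

The parameters admitting a spurious latent form a semialgebraic, hence measurable, set. By Fubini's theorem it has full measure. Proposition 1 completes both directions. ∎

### A.4 Step 3: Optimal Designs

Call $C\subseteq\{0,1\}^k$ an *up-set* if it contains every vertex that dominates one of its members coordinatewise. Deleting minimal elements one at a time gives up-sets of every smaller size.

**Lemma 8.** *Let $\rho\ge1$ be an integer and let $\eta\in\{0,1\}$, with $\rho+\eta\ge2$. For every $k\ge1$, there is an up-set $C_k\subseteq\{0,1\}^k$ of size $\min\{2^k,\rho k+\eta\}$ that has at most $\rho d+\eta$ points in each affine subspace of dimension $d\ge1$.*

*Proof.* An affine subspace of dimension $d$ contains at most $2^d$ vertices, because some $d$ coordinates determine its points. Let $q\ge1$ be the largest integer with $2^q\le\rho q+\eta$. By convexity, $2^d\le\rho d+\eta$ for $1\le d\le q$.

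For $k\le q$, take the whole cube. For $k=q+1$, take any up-set of size $\rho k+\eta$. Subspaces of dimension at most $q$ satisfy the bound automatically, and the whole space satisfies it by the choice of size.

For $k>q+1$, choose an up-set $C'\subseteq C_{k-1}$ of size $\rho$ and set

$$C_k=(C_{k-1}\times\{1\})\cup(C'\times\{0\}).$$

This is an up-set of size $\rho k+\eta$. A line contains at most $2\le\rho+\eta$ vertices. Let $F$ be an affine subspace of dimension $d\ge2$, and let $H$ be the hyperplane on which the last coordinate is $1$. If $F\subseteq H$, apply the induction hypothesis. Otherwise $F\cap H$ is empty or has dimension $d-1$, so it contains at most $\rho(d-1)+\eta$ points of $C_k$. Only $\rho$ points of $C_k$ lie outside $H$. ∎

*Proof of Theorem 3.*

**Lower bounds.** Repeated signatures always give a spurious latent, so $2^k\ge D$ is necessary.

For fixed amplitudes, suppose $kr\le D-2$. The equations $V^\top(I-P_i)w=0$ for $i\le k$ have a solution space of dimension at least two. That space contains a vector with at least two nonzero entries. With $\pi=(1,\dots,1)$ and $c$ outside a finite set, the table gives a spurious latent. No genericity was used.

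For graded amplitudes, take distinct signatures, $\pi=(1,\dots,1)$, and $J=\{j\in\mathcal I:\gamma_j\ne\pi\}$. Then $|J|\ge D$, and (2) requires $D\le(r+1)k$.

**Construction.** Let $\eta=1$ for fixed amplitudes and $\eta=0$ for graded amplitudes. The stated value of $k$ satisfies $D\le\min\{2^k,\rho k+\eta\}$. Use an up-set $C\subseteq C_k$ of size $D$ as the set of signatures.

To check (2), fix $\pi$ and a nonempty $J$. Let $F=\pi+\operatorname{span}\{\gamma_j-\pi:j\in J\}$, of dimension $d\ge1$, and let $J_+=J\setminus\{0\}$. Then

$$|J|\le|J_+|+1-\eta\le|C\cap F|+1-\eta\le\rho d+1. \tag{5}$$

This proves (2) if its last term is positive. If $J_+$ is empty, then $|J|=1\le\rho d$.

In the remaining case, the last term is zero, so $\pi$ dominates $\gamma_j$ for every $j\in J_+$. Since $C$ is an up-set, $\pi\in C\cap F$. But $\pi$ is not the signature of any member of $J$. The middle inequality in (5) is therefore strict, and $|J|\le\rho d$. Theorem 2 now applies. ∎

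### A.5 Simultaneous Pulses

*Proof of Proposition 4.* Let $\ell$ be admissible for $U=\mathbb R^k$, and let $\pi$ indicate the support of $\beta$. For $E\subseteq\{1,\dots,k\}$, put $\chi_E(z)=\prod_{i\in E}(1-z_i)$.

Choose $u$ with support $E$, avoiding the finitely many hyperplanes on which cancellations occur. Then $m_j(u)=\chi_E(\gamma_j)$ and $\mathbb I\{\beta^\top u=0\}=\chi_E(\pi)$. Comparing linear parts on $s+V\mathbb R^r$ gives

$$\sum_j\chi_E(\gamma_j)\,w_jv_j=\chi_E(\pi)\sum_jw_jv_j .$$

The functions $\chi_E$ span all functions on the cube. We may therefore replace $\chi_E$ by the indicator of any signature $\gamma_j\ne\pi$, which gives $w_jv_j=0$. Since $g_j$ is nonconstant, $v_j\ne0$, and so $w_j=0$. At most one entry of $w$ survives, and Proposition 1 applies. ∎

## B Finite-Sample Proofs

In $\mathcal M_R$, the observations satisfy

$$y_1\sim\mathcal N(0,I),\qquad y_{t+1}\mid y_t,u_t\sim\mathcal N(R\,a_{u_t}(y_t),I), \tag{6}$$

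where $a_u$ is formed from the fixed $g$ and $B$ as in (1).

### B.1 Lower Bound

*Proof of Theorem 5.*

**Nearly indistinguishable models.** Let $L$ be the approximating subspace. The sum of $L$, its images under the at most $k$ nontrivial masks, and the range of $B$ has dimension at most $d_*$. Enlarge this sum to a subspace $\mathcal S$ of dimension $d_*$. Masks are contractions, so every $a_u(y)$ lies within $\delta$ of $\mathcal S$.

If an orthogonal $R$ fixes $\mathcal S$ pointwise, then $\|(R-I)a_u(y)\|\le2\delta$. By (6), each transition contributes at most $2\delta^2$ to $\mathrm{KL}(\mathbb P_I\|\mathbb P_R)$. Initial states and the experimenter's decisions have the same conditional laws in both models, and contribute nothing. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(\mathbb P_I,\mathbb P_R)\le\delta\sqrt n. \tag{7}$$

**Accuracy against a random rotation.** Standardize each $\phi_l$ under $y\sim\mathcal N(0,I)$, and put $c_l=\mathbb E[\phi_l(y)y]$. Then $\|c_l\|\le1$ by Bessel's inequality, and $\operatorname{corr}(\phi_l(Rx),x_j)=c_l^\top Re_j$.

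Let $R$ be the identity on $\mathcal S$ and Haar distributed on $\mathcal S^\perp$. Draw the data from $\mathbb P_I$, so that the $c_l$ are independent of $R$. With $\Pi$ the orthogonal projection onto $\mathcal S$,

$$|c_l^\top Re_j|\le\|\Pi e_j\|+|c_l^\top R(I-\Pi)e_j|.$$

The first term averages over $j$ to at most $\sqrt{d_*/D}$, since $\sum_j\|\Pi e_j\|^2=d_*$.

A coordinate of a uniform unit vector in $\mathbb R^d$ has even moments no larger than those of $\mathcal N(0,1/d)$. Given $c_l$, the variable $c_l^\top R(I-\Pi)e_j$ is thus sub-Gaussian with variance proxy $1/(D-d_*)$. The expected maximum of $D$ such absolute values is at most $\sqrt{2\log(2D)/(D-d_*)}$.

Accuracy lies in $[0,1]$. By (7), drawing the data from $\mathbb P_R$ instead adds at most $\delta\sqrt n$. The bound holds on average over $R$, and hence for some $R$. ∎

### B.2 Upper Bound

*Proof of Theorem 6.*

**Design and estimator.** Use one channel to clamp each block. Number the latents within each block from $0$ to $\nu-1$. For each binary digit, use one channel that clamps the latents, in all blocks, for which that digit is $1$. Let all nonzero entries of $B$ equal $1$.

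Run $n_0=n/(k+1)$ one-step trials for each input $0,e_1,\dots,e_k$. Let $\hat H_i$ be the corresponding averages of $y_2y_1^\top$. By (6), their means are $H_0=R\Gamma$ and $H_i=R(I-P_i)\Gamma$. Since $\mathbb E[\|y_2\|^2\mid y_1]\le3D$, the error $\xi=\max_i\|\hat H_i-H_i\|_F$ satisfies

$$\mathbb E\,\xi^2\le3D^2(k+1)/n_0. \tag{8}$$

Let $\hat R$ minimize, over orthogonal matrices $S$,

$$\max_{i\ge1}\big\|S^\top\hat H_i-(I-P_i)S^\top\hat H_0\big\|_F ,$$

and output the latents $\hat R^\top y$. Replacing each $\hat H_i$ by $H_i$ changes the objective by at most $2\xi$, and the resulting objective vanishes at $R$. Hence $T=\hat R^\top R$ satisfies

$$\|(P_iT-TP_i)\Gamma\|_F\le4\xi\qquad\text{for all }i. \tag{9}$$

We use the following consequence of the hypothesis. If each row of a matrix $X$ is supported in a single block, then $\|X\Gamma\|_F\ge\sigma\|X\|_F$. Note also that $\sigma\le1$.

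**Entries between blocks.** Write $T=T_0+T_1$, where $T_0$ is the block-diagonal part. For a block channel, multiplying the matrix in (9) on the left by $I-P_i$ gives $\|(I-P_i)TP_i\|_F\le4\xi/\sigma$. Summing squares over blocks,

$$\|T_1\|_F^2\le16h\xi^2/\sigma^2.$$

**Entries within blocks.** The commutator $P_iX-XP_i$ keeps, up to sign, the entries of $X$ whose row and column are separated by channel $i$. For a digit channel, (9) therefore gives

$$\sigma\|P_iT_0-T_0P_i\|_F\le4\xi+\|T_1\|_F\le8\sqrt h\,\xi/\sigma.$$

Every off-diagonal entry of $T_0$ is kept by some digit channel. Thus

$$\sum_{j\ne l}T_{jl}^2\le64h(1+\log_2\nu)\,\xi^2/\sigma^4\le64k^2\xi^2/\sigma^4.$$

The estimated latents are $Tx$, and $T$ is orthogonal. Hence

$$\operatorname{acc}\ge\frac1D\sum_jT_{jj}^2=1-\frac1D\sum_{j\ne l}T_{jl}^2.$$

Combining this with (8) and $k+1\le2k$ proves the theorem. ∎

### B.3 The Ring Network

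*Proof of Corollary 7.*

**Lower bound.** Put $\omega_0=\lfloor D/(64k)\rfloor\ge1$. Let $L$ be the real span of the frequencies $|\omega|<\omega_0$, so that $p=2\omega_0-1$. Since $\|\tanh x\|\le\sqrt D$, we may take $\delta=\lambda(\omega_0)\sqrt D$. Also,

$$d_*=2\omega_0(k+1)-1\le4\omega_0k\le D/16.$$

For $D\ge256$, each of the first two terms in Theorem 5 is at most $1/4$. Accuracy $3/4$ thus requires $\delta\sqrt n\ge1/4$.

**Upper bound.** Here $\Gamma=\kappa W$, where $\kappa=\mathbb E[Z\tanh Z]=\mathbb E\operatorname{sech}^2Z$ for a standard normal $Z$. Since $e^{-z^2}\le\operatorname{sech}^2z\le1$, we have $3^{-1/2}\le\kappa\le1$.

Let $h$ be the largest power of two not exceeding $k/2$, and let $\nu=D/h$. Then $2\le\nu<4D/k$ and $h+\log_2\nu\le k$. Take the residue classes modulo $h$ as blocks.

The principal submatrix of $W^2$ on a block is circulant, with eigenvalues

$$\frac1h\sum_{\omega\equiv\omega'\ (\mathrm{mod}\ \nu)}\lambda(|\omega|)^2,\qquad\omega'=0,\dots,\nu-1.$$

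Each residue class modulo $\nu$ contains a frequency with $|\omega|\le\nu/2\le\lfloor2D/k\rfloor$. Theorem 6 therefore applies with $\sigma^2=\lambda(\lfloor2D/k\rfloor)^2/(3h)$, which gives the stated bound.

For $\lambda(\omega)=2^{-\omega}$, the two bounds imply $n^*(k)\ge4^{\lfloor D/(64k)\rfloor}/(16D)$ and $n^*(k)\le C_0D^7\,2^{8D/k}$ in their respective ranges. Since $n^*$ is nonincreasing in $k$, the final claims follow. ∎
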